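# Approximating a Typical Sequence of Observations by One Homogeneous Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let each of $m$ states carry a convex set of admissible transitions, and assume that admissible transitions can lead from any state to any other in expected time at most $D$. We show that, with probability at least $1-\delta$, a trajectory of any admissible process, of any length, can be approximated by one homogeneous admissible Markov chain. The transitions of this chain are close to the empirical ones at frequently visited states. With probability at least $1-\delta$, the chain reproduces all state and transition counts up to a relative error $\eta$ plus an additive error $O(mD\eta^{-2}\ln(m/\delta))$. For $m\ge6$, $D\ge3$ and small $\eta,\delta$, this additive error is worst-case optimal for homogeneous chains, up to a universal constant. The result strengthens a theorem of Rosenberg, Solan and Vieille, which treats fixed $m$ and polyhedral constraints by means of a hidden Markov chain with up to $m$ pieces.

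## 1 Introduction

Games with partial monitoring led Rosenberg, Solan and Vieille (2002, 2004), henceforth RSV, to the following question. An observer sees one trajectory $\sigma=(s_0,\dots,s_N)$ in a set $S$ of $m$ states. It may have been produced by a complicated, history-dependent rule. Can the observer exhibit a simple process which, run for the same number of stages,

(i) uses transitions close to the empirical transitions of $\sigma$, and

(ii) with high probability visits each state about as often as $\sigma$ does?

RSV give two answers, both for fixed $S$ and large $N$. (Our references to their statements follow the numbering of the 2002 text.) Their Theorem 2.2 provides a Markov chain with up to $m$ homogeneous pieces. It matches the frequency of each state whose frequency is at least $N^{-\rho}$, where $\rho<1/(8m+2)$, with a polynomially small probability of failure. Their more general Theorem 3.4 requires the transitions out of each state $s$ to lie in a polyhedron $V_s$, and assumes that some admissible transition function is irreducible. It approximates every typical sequence by a *hidden* Markov chain with up to $m$ pieces, for some $\rho>0$.

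We show that one homogeneous chain, with no hidden variable, suffices in both problems. In the general problem we also determine the order of the error that such a chain must make.

**Example 1.1** RSV motivate the use of pieces by the sequence made of $n$ $a$'s, then $n$ $b$'s, then one $a$. Its empirical chain switches with probability $1/n$, and violates (ii). RSV assert that no homogeneous chain satisfies both requirements here. That assertion fails when closeness in (i) is additive, as it is in their theorem: the chain that switches with probability $n^{-1/2}$ satisfies both.

The example suggests restarting the empirical chain from time to time. In Section 2 we check that this elementary device settles the unconstrained problem, with a bound that does not involve $m$.

Restarts may be inadmissible under constraints. They also distort the counts of rare transitions. Our main result, in Section 3, deals with both difficulties. Let the sets $V_s$ be convex, and suppose that any state can be reached from any other in expected time at most $D$. Then most trajectories of any admissible process are approximated by one admissible homogeneous chain, which with probability at least $1-\delta$ reproduces every state count and transition count $x$ to within
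$$\eta x+16000\,\frac{mD\ln(m/\delta)}{\eta^2}.\tag{1}$$
The additive term does not depend on $N$. For fixed $S$, we obtain the conclusion of RSV with one piece, for every $\rho<1$, and with a stretched-exponential probability of failure. The bound also applies when $S$ grows. For bounded $D$, the occupancy measure is matched in total variation as long as $m\ln m=o(N)$.

We then prove two worst-case lower bounds. For homogeneous chains, the additive term in (1) has the right order in $m$, $D$, $\eta$ and $\delta$ simultaneously, provided $m\ge6$, $D\ge3$ and $\eta,\delta$ are small. For arbitrary admissible processes, and odd $m\ge201$, $D\ge4$, an additive term of order $mD$ is still needed. Thus, at a fixed small accuracy and failure probability, pieces and hidden variables can save at most a factor of order $\ln m$.

Apart from RSV, the closest work is that of Mannor and Tsitsiklis (2005). They show that in a weakly communicating Markov decision process, empirical frequencies concentrate near a polytope, each point of which is attained in the limit by some policy. Here the policy must be stationary, the horizon is that of the data, and errors are relative. The passage from frequencies to stationary policies is classical (Derman (1970)). So is the addition of a small irreducible component; see Boone (2025, Appendix A) for a quantitative version. We choose that component by the determinant criterion of Kiefer and Wolfowitz (1960). The other main step is a reweighting of the observed states that makes the admissible transitions nearly balanced (Lemma 3.8). It replaces the perturbation theory used by RSV.

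## 2 The Basic Problem

Throughout, $m=|S|\ge2$ and $N\ge1$. The set of probability distributions over $S$ is $\Delta(S)$. We write $1_s$ both for the indicator of $s$ and for the unit mass at $s$.

### 2.1 Presentation

A *flow* is a function $F:S\times S\to[0,\infty)$. We set
$$F(B,C)=\sum_{s\in B,\,t\in C}F(s,t),\qquad F(s)=F(\{s\},S),\qquad |F|=F(S,S).$$
The observed sequence $\sigma$ defines the flow
$$X(s,t)=|\{n<N:(s_n,s_{n+1})=(s,t)\}|.$$
The empirical frequencies are $\nu^\sigma(s)=X(s)/N$, and the empirical transitions are $q^\sigma(t\mid s)=X(s,t)/X(s)$. When $X(s)=0$, the distribution $q^\sigma(\cdot\mid s)$ is arbitrary. The approximating process is denoted by $(\mathbf z_n)$, and $Z$ is the flow defined in the same way from $\mathbf z_0,\dots,\mathbf z_N$.

**Theorem 2.1** *Let $\sigma$ be any sequence and let $\varepsilon\in(0,1]$. The homogeneous chain with transitions $p(\cdot\mid s)=(1-\varepsilon)q^\sigma(\cdot\mid s)+\varepsilon\nu^\sigma$ has the following properties.*

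**B1** *For every initial state, every $\eta\in(0,1]$ and every $s$ with $X(s)>0$,*
$$\mathbf P\big(|Z(s)-X(s)|\ge\eta X(s)\big)\le4\exp\big(-\varepsilon\eta^2X(s)/25\big).$$

**B2** *$\|p(\cdot\mid s)-q^\sigma(\cdot\mid s)\|_\infty\le\varepsilon$ for every $s$.*

Taking $\eta=\varepsilon$ gives Theorem 2.2 of RSV with one piece, for every $\rho<1$, with failure probability $4\exp(-\varepsilon^3N^{1-\rho}/25)$. The form of $p$ is that of the PageRank chain of Brin and Page (1998).

### 2.2 On Markov chains

The three lemmas of this section are versions of known facts. We include their short proofs.

#### 2.2.1 Concentration

The first lemma is a form of the inequality of Freedman (1975).

**Lemma 2.2** *Let $\xi_1,\dots,\xi_N$ be adapted to a filtration $(\mathcal F_n)$, with $|\xi_n|\le1$. Let $\lambda\in(0,1]$ and $u>0$. With probability at least $1-2e^{-u}$,*
$$\Big|\sum_n\big(\xi_n-\mathbf E[\xi_n\mid\mathcal F_{n-1}]\big)\Big|\le\lambda\sum_n\mathbf E[\xi_n^2\mid\mathcal F_{n-1}]+\frac u\lambda.$$

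**Proof.** Since $e^x\le1+x+x^2$ on $[-1,1]$, the partial products of the variables
$$\exp\big(\lambda\xi_n-\lambda\mathbf E[\xi_n\mid\mathcal F_{n-1}]-\lambda^2\mathbf E[\xi_n^2\mid\mathcal F_{n-1}]\big)$$
form a supermartingale. Apply Markov's inequality, and repeat with $-\xi_n$. ∎

The second lemma uses the multiplicative martingale of Donsker and Varadhan (1975). For a related occupancy bound, see Peng (2026, Lemma A.1).

**Lemma 2.3** *Let $p$ be a transition function, $s\in S$ and $\mu,\beta>0$. Suppose that $g:S\to[0,\beta]$ satisfies $g-pg=1_s-\mu$. Then, for every initial state and every $\theta\in(0,1]$,*
$$\mathbf P\big(|Z(s)-N\mu|>3\theta N\mu\big)\le4\exp(-\theta^2N\mu/\beta).$$

**Proof.** For $f:S\to[1,1+\theta]$, the process $f(\mathbf z_n)\prod_{j<n}(f/pf)(\mathbf z_j)$ is a martingale with mean at most 2. Moreover, $\ln(f/pf)\ge(f-pf)/f$. Hence
$$\mathbf P\Big(\sum_{j<N}\frac{f-pf}{f}(\mathbf z_j)\ge u\Big)\le2e^{-u}.$$
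Take $\lambda=\theta/\beta$ and $u=\lambda\theta N\mu$.

For $f=1+\lambda g$, the sum is at least $\lambda(Z(s)/(1+\theta)-N\mu)$. For $f=1+\theta-\lambda g$, it is at least $\lambda(N\mu/(1+\theta)-Z(s))$. Outside an event of probability $4e^{-u}$, we therefore have $(1-2\theta)N\mu\le Z(s)\le(1+\theta)^2N\mu$. ∎

#### 2.2.2 Hitting times

The *imbalance* of a flow is $\partial F(s)=F(S,\{s\})-F(s)$. A *circulation* is a flow with $\partial F=0$. A flow is *connected* if its support, viewed as an undirected graph on $S$, is connected. For a connected flow, define
$$\mathcal E_F(f)=\frac12\sum_{x,y}F(x,y)(f(y)-f(x))^2,\qquad R_F(s,t)=\sup_{f\text{ nonconstant}}\frac{(f(s)-f(t))^2}{\mathcal E_F(f)}.$$
Then $R_F$ is the effective resistance of the network with conductances $(F(x,y)+F(y,x))/2$. We use the fact that effective resistance satisfies the triangle inequality (Klein and Randić (1993)). It is clear from the definition that $F\ge\kappa G$ implies $R_F\le R_G/\kappa$.

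If $F$ is a connected circulation, then $p_F(t\mid s)=F(s,t)/F(s)$ is irreducible, with invariant measure $\pi(s)=F(s)/|F|$. Let $T_t=\inf\{n\ge0:\mathbf z_n=t\}$. The first assertion below is due to Doyle and Steiner (2011); see also Gaudillière and Landim (2014).

**Lemma 2.4** *Let $F$ be a connected circulation. Under $p_F$, one has $\mathbf E_sT_t+\mathbf E_tT_s\le|F|R_F(s,t)$. Consequently, if $R_F\le r$ everywhere, then for every initial state, every $s$ and every $\theta\in(0,1]$,*
$$\mathbf P\big(|Z(s)-N\pi(s)|>3\theta N\pi(s)\big)\le4\exp\Big(-\frac{\theta^2N}{r|F|}\Big).$$

**Proof.** Write $p=p_F$ and $k_t(x)=\mathbf E_xT_t$. The mean return time to $t$ is $1/\pi(t)$, so $k_t-pk_t=1-1_t/\pi(t)$.

Let $s\ne t$ and $f=k_t-k_s$. Then $f(s)-f(t)=\mathbf E_sT_t+\mathbf E_tT_s$. Since $F$ is a circulation,
$$\mathcal E_F(f)=\sum_xF(x)f(x)(f-pf)(x)=|F|\,(f(s)-f(t)).$$
Using $f$ in the definition of $R_F$ proves the first assertion. For the second, apply Lemma 2.3 to $g=\pi(s)(r|F|-k_s)$, with $\mu=\pi(s)$ and $\beta=\pi(s)r|F|$. ∎

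### 2.3 Proof of Theorem 2.1

Condition **B2** is immediate. For **B1** we may assume that $\varepsilon\eta^2X(s)>25$, since otherwise the bound exceeds 1.

Write $q=q^\sigma$ and $\nu=\nu^\sigma$. The function $g=\sum_{j\ge0}(1-\varepsilon)^jq^j1_s$ takes values in $[0,1/\varepsilon]$. It satisfies $g-pg=1_s-\mu$, with $\mu=\varepsilon\nu(g)>0$. Integrate this identity against $\nu$, and use $\nu q-\nu=(1_{s_N}-1_{s_0})/N$. This gives
$$|X(s)-N\mu|=(1-\varepsilon)|g(s_0)-g(s_N)|\le1/\varepsilon\le\eta X(s)/25.$$
Apply Lemma 2.3 with $\theta=\eta/4$ and $\beta=1/\varepsilon$. One has $3\theta N\mu+|X(s)-N\mu|\le0.82\,\eta X(s)$ and $\theta^2N\mu\varepsilon\ge0.06\,\varepsilon\eta^2X(s)$. The result follows. ∎

## 3 The General Problem

### 3.1 Presentation

For each $s$, let $V_s\subseteq\Delta(S)$ be a nonempty convex set, not necessarily closed. We write $p\in V$ if $p(\cdot\mid s)\in V_s$ for every $s$. As in RSV, a *$V$-process* is a process whose next state has, given the past, a law in the set attached to the current state.

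**Definition 3.1** $V$ has *diameter at most $D$* if, for all $s\ne t$, some $V$-process starting from $s$ reaches $t$ in expected time at most $D$.

This is the notion of diameter of Jaksch, Ortner and Auer (2010). Note that $D\ge1$. If some $b\in V$ is irreducible, as RSV assume, one may take $D=\max_{s,t}\mathbf E_{s,b}T_t$. Much smaller values may be possible: without constraints, $D=1$.

For $f:S\to\mathbf R$ and $\phi:S\times S\to\mathbf R$, put
$$\nabla f(s,t)=f(t)-f(s),\qquad Q_f=(\nabla f)^2+\frac{|\nabla f|}{m},\qquad\langle F,\phi\rangle=\sum_{s,t}F(s,t)\phi(s,t).$$

**Definition 3.2** The sequence $\sigma$ is *$(\theta,a)$-typical* if there is $v\in V$ such that the flow $A(s,t)=X(s)v(t\mid s)$ satisfies:

**T1** $|X(B,C)-A(B,C)|\le\theta A(B,C)+a$ for all $B,C\subseteq S$.

**T2** $|\langle X-A,\nabla f\rangle|\le\theta\langle A,Q_f\rangle+a$ for all $f:S\to[0,1]$.

If $q^\sigma(\cdot\mid s)\in V_s$ whenever $X(s)>0$, these conditions hold with $A=X$. We shall see that they hold for most trajectories of any $V$-process, and for the sequences that RSV call typical.

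From now on, $\eta,\delta\in(0,1/2]$ and $\ell=\ln(m/\delta)$. Our main theorem is the following.

**Theorem 3.3** *Assume that $V$ has diameter at most $D$. Let $a\ge1$, and let $\sigma$ be an $(\eta/20,a)$-typical sequence of any length. Set*
$$W=15aD+14000\,mD\ell/\eta^2.$$
*There is an irreducible $p\in V$ such that the homogeneous chain with transitions $p$ has the following properties.*

**G1** *For every initial state, with probability at least $1-\delta$,*
$$|Z(B,C)-X(B,C)|\le\eta X(B,C)+W\quad\text{for all }B,C\subseteq S.$$

**G2** *For every $s$ with $X(s)>0$ and every $C\subseteq S$,*
$$|p(C\mid s)-q^\sigma(C\mid s)|\le\eta\,q^\sigma(C\mid s)+W/X(s).$$

**Corollary 3.4** *Assume that $V$ has diameter at most $D$, and let $\sigma$ be generated by any $V$-process, over any horizon $N$. With probability at least $1-\delta$, there is $p\in V$ that satisfies **G1** and **G2** with $W=16000\,mD\ell/\eta^2$.*

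Apply this with $\eta/2$. For a universal constant $K$, all states visited at least $KmD\ell/\eta^3$ times then have their counts matched within relative error $\eta$, and their transitions within $\eta$. Section 3.4 shows that this threshold, like $W$, has the right order.

RSV call $\sigma$ *$(N,\gamma,\varepsilon)$-typical* if some $v\in V$ satisfies $|1-v(t\mid s)/q^\sigma(t\mid s)|<\varepsilon$ whenever $X(s,t)$ or $X(s)v(t\mid s)$ is at least $N^\gamma$. The next statement contains their Theorem 3.4.

**Corollary 3.5** *Assume that $V$ has diameter at most $D$. Let $\rho,\psi\in(0,1)$, $0<\gamma<\min(\psi,1-\rho)$ and $\varepsilon=\eta/(80m)$. For all large $N$, every $(N,\gamma,\varepsilon)$-typical sequence admits $p\in V$ such that, from every initial state:*

*(i) with probability at least $1-\exp(-N^\gamma)$, one has $|Z(s)-X(s)|<\eta X(s)$ for all $s$ with $\nu^\sigma(s)\ge N^{-\rho}$;*

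*(ii) the expected number of $n<N$ with $\|p(\cdot\mid\mathbf z_n)-q^\sigma(\cdot\mid\mathbf z_n)\|_\infty>\eta$ is at most $N^\psi$.*

**Remark 3.6** RSV also raise the possibility of using chains of higher order. Let $S=\mathcal A^k$ for an alphabet $\mathcal A$, and let $V_s$ consist of the laws that delete the first letter of $s$ and append a letter. Then $D=k$, and the sequence of $k$-blocks of any text is typical with $a=1$. By Theorem 3.3, some homogeneous chain of order $k$ satisfies **G1** for the $(k+1)$-block counts of the text. For fixed $\mathcal A$, $\eta$ and $\delta$, one has $W=o(N)$ whenever $|\mathcal A|^k\le N^\alpha$ for a fixed $\alpha<1$.

### 3.2 Typical sequences

**Theorem 3.7** *Let $\theta\in(0,1]$. For every $N$ and every $V$-process, the realized sequence is $(\theta,8m\ell/\theta)$-typical with probability at least $1-\delta$.*

**Proof.** Let $\mathbf y_n$ be the conditional law of $\mathbf s_{n+1}$ given the past. Let $v(\cdot\mid s)$ be the average of the $\mathbf y_n$ over the stages $n<N$ with $\mathbf s_n=s$, or any element of $V_s$ if there is no such stage. By convexity, $v\in V$. Moreover,
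$$A(s,t)=\sum_{n<N}1_s(\mathbf s_n)\mathbf y_n(t).$$

Set $u=4m\ell$. By Lemma 2.2, for each fixed $\phi:S\times S\to[-1,1]$ and $\lambda\in(0,1]$,
$$|\langle X-A,\phi\rangle|\le\lambda\langle A,\phi^2\rangle+u/\lambda\tag{2}$$
with probability at least $1-2e^{-u}$. We use (2) for three families of functions:

- $\phi=1_{B\times C}$ for $B,C\subseteq S$, with $\lambda=\theta$;
- $\phi=\nabla g$ for $g:S\to\{0,m^{-2},2m^{-2},\dots,1\}$, with $\lambda=\theta$;
- $\phi=\nabla1_C$ for $C\subseteq S$, with $\lambda=\theta/m$.

Each family has at most $(m^2+1)^m$ members. The probability that some of these inequalities fails is at most $6(m^2+1)^me^{-u}\le m^{4m}e^{-u}\le\delta$. Suppose that they all hold. The first family gives **T1**.

For **T2**, let $f:S\to[0,1]$. Order the states by their values to write
$$f=\min f+\sum_{i=1}^{m-1}\gamma_i1_{C_i},$$
where the sets $C_i$ are nested, $\gamma_i\ge0$ and $\sum_i\gamma_i\le1$. Round $\gamma_i$ down to a multiple $\gamma_i'$ of $m^{-2}$. Put $r_i=\gamma_i-\gamma_i'$ and $g=\sum_i\gamma_i'1_{C_i}$. Because the sets are nested,
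$$|\nabla g|\le|\nabla f|,\qquad\sum_ir_i|\nabla1_{C_i}|\le|\nabla f|.$$
Also $\sum_ir_i\le1/m$. Since $\nabla f=\nabla g+\sum_ir_i\nabla1_{C_i}$, the last two families give
$$|\langle X-A,\nabla f\rangle|\le\theta\langle A,(\nabla g)^2\rangle+\frac u\theta+\sum_ir_i\Big(\frac\theta m\langle A,|\nabla1_{C_i}|\rangle+\frac{mu}\theta\Big)\le\theta\langle A,Q_f\rangle+\frac{2u}\theta.\qquad∎$$

### 3.3 Approximation of typical sequences

We now prove Theorem 3.3. We first turn $A$ into an admissible circulation. We then add a second circulation, of small mass, that makes all resistances small.

**Step 0: Admissible flows**

Set $\theta=\eta/20\le1/40$, and let $A$ be given by Definition 3.2. Call $F$ a *$V$-flow* if $F(s,\cdot)\in F(s)V_s$ for every $s$. The $V$-flows form a convex cone. It contains $A$, and is stable under multiplication of each row by a nonnegative number.

For $s\ne t$, take a $V$-process from $s$ that reaches $t$ in expected time at most $D$. Let $\Gamma^{st}(x,y)$ be its expected number of transitions from $x$ to $y$ up to time $T_t$. A convex subset of a finite-dimensional space contains the countable convex combinations of its points. Hence $\Gamma^{st}$ is a $V$-flow, and
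$$\partial\Gamma^{st}=1_t-1_s,\qquad|\Gamma^{st}|\le D.\tag{3}$$

**Step 1: Balancing the observed flow**

The imbalance of $A$ may grow with $N$. The next lemma shows that small relative changes in its rows remove all but a bounded part of it. For $w:S\to[0,\infty)$, let $wA$ be the flow $w(s)A(s,t)$.

**Lemma 3.8** *There is $w:S\to[1-4\theta,1+4\theta]$ such that $\sum_s(\partial(wA)(s))^+\le2(a+1)$.*

**Proof.** Fix $h:S\to[0,1]$. On $[0,1]$ define
$$\varphi(x)=(x-\tfrac12)^2+\frac1m\sum_{r\in S}|x-h(r)|,\qquad\varphi'(x)=2x-1+\frac1m\sum_{r\in S}\operatorname{sgn}(x-h(r)),$$
with $\operatorname{sgn}0=0$. The function $\varphi$ is convex and 2-Lipschitz, and $|\varphi'|\le2$. For all $s,t$,
$$\varphi(h(t))-\varphi(h(s))\ge\varphi'(h(s))\nabla h(s,t)+Q_h(s,t).\tag{4}$$
Indeed, the square exceeds its tangent at $h(s)$ by $(\nabla h)^2$. The term $r=s$ exceeds its tangent by $|\nabla h|/m$, as in Tanaka's formula. The other terms lie above their tangents.

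Let $f=h+2\theta\,\varphi\circ h$, so that $|\nabla f|\le2|\nabla h|$. Apply **T2** to $(f-\min f)/2$. Since $\langle X,\nabla f\rangle=f(s_N)-f(s_0)\le2$, we get
$$\langle A,\nabla f\rangle\le2\theta\langle A,Q_h\rangle+2(a+1).$$
On the other hand, let $w_h(s)=1+2\theta\varphi'(h(s))\in[1-4\theta,1+4\theta]$. By (4),
$$\langle A,\nabla f\rangle\ge\langle w_hA,\nabla h\rangle+2\theta\langle A,Q_h\rangle.$$
The terms in $Q_h$ cancel, leaving $\langle w_hA,\nabla h\rangle\le2(a+1)$.

The map $(w,h)\mapsto\langle wA,\nabla h\rangle$ is bilinear on $[1-4\theta,1+4\theta]^S\times[0,1]^S$. By the minimax theorem, a single $w$ satisfies $\langle wA,\nabla h\rangle\le2(a+1)$ for all $h$. Now $\langle wA,\nabla h\rangle=\sum_sh(s)\,\partial(wA)(s)$. Take for $h$ the indicator of $\{\partial(wA)>0\}$. ∎

Let $d=\partial(wA)$, whose coordinates sum to zero. Define
$$F_1=\sum_{s\ne t}\frac{d^+(s)\,d^-(t)}{\sum_xd^+(x)}\,\Gamma^{st},$$
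with $F_1=0$ if $d=0$. By (3), $\partial F_1=-d$. Therefore $wA+F_1$ is a $V$-flow and a circulation, and
$$|F_1|\le2(a+1)D\le4aD.\tag{5}$$

**Step 2: A circulation with small resistances**

**Lemma 3.9** *There is a connected circulation $G$ which is a $V$-flow, with $|G|=1$ and $R_G\le2(m-1)D$ everywhere.*

**Proof.** For $s\ne t$, let $F^{st}=(\Gamma^{st}+\Gamma^{ts})/|\Gamma^{st}+\Gamma^{ts}|$. Let $\mathcal K$ be the convex hull of these finitely many flows. It is compact, and its elements are $V$-flows and circulations of mass 1.

On the $(m-1)$-dimensional space of functions with zero sum, the form $\mathcal E_F$ is represented by
$$L_F=\frac12\sum_{x,y}F(x,y)(1_x-1_y)(1_x-1_y)^{\mathsf T}.$$
This operator is positive definite exactly when $F$ is connected. The average of the $F^{st}$ is connected. Hence a maximizer $G$ of $\det L_F$ over $\mathcal K$ is connected, and
$$R_G(x,y)=(1_x-1_y)^{\mathsf T}L_G^{-1}(1_x-1_y).$$
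At $G$, the derivative of $\ln\det L_F$ in the direction $F^{st}-G$ is nonpositive. That is,
$$\tfrac12\langle F^{st},R_G\rangle=\operatorname{tr}(L_G^{-1}L_{F^{st}})\le m-1.$$
The triangle inequality, applied along each path from $s$ to $t$, gives $\langle\Gamma^{st},R_G\rangle\ge R_G(s,t)$. The same holds for $\Gamma^{ts}$. By (3), $\frac12\langle F^{st},R_G\rangle\ge R_G(s,t)/(2D)$, and the result follows. ∎

**Step 3: The approximating chain**

Set
$$\kappa=11mD\ell/\theta^2,\qquad F=wA+F_1+\kappa G,\qquad p=p_F.$$
Since $F$ is a $V$-flow and a connected circulation, $p$ is an irreducible element of $V$. Let $\pi$ be its invariant measure. By Lemma 3.9, $R_F\le2mD/\kappa$. By (5), the added mass $M=|F_1|+\kappa$ satisfies
$$M\le4aD+4400\,mD\ell/\eta^2\le W.$$

For $x,x'\ge0$, say that $x'$ is *$(\alpha,\beta)$-close* to $x$ if $|x'-x|\le\alpha x+\beta$. By induction, a succession of such comparisons with parameters $(\alpha_i,\beta_i)$ yields a comparison with parameters
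$$\Big(\prod_i(1+\alpha_i)-1,\ \ \prod_i(1+\alpha_i)\sum_i\beta_i\Big).\tag{6}$$

Let $\Phi=NF/|F|$, so that $\Phi(s,t)=N\pi(s)p(t\mid s)$. For all $B,C\subseteq S$:

1. $A(B,C)$ is $(2\theta,2a)$-close to $X(B,C)$, by **T1**.
2. $F(B,C)$ is $(4\theta,M)$-close to $A(B,C)$, by construction.
3. $\Phi(B,C)$ is $(5\theta,M)$-close to $F(B,C)$.

To check the third claim, note that $|A|=N$. Hence $|F|\ge(1-4\theta)N$ and $\big||F|-N\big|\le4\theta N+M$. It follows that
$$|\Phi(B,C)-F(B,C)|\le\frac{F(B,C)}{|F|}(4\theta N+M)\le5\theta F(B,C)+M.\tag{7}$$

**Step 4: Conclusion**

If $N\le W$, then **G1** is trivial. Assume that $N>W$. Then $M\le N$, so $|F|\le2.1N$, and
$$\frac{\theta^2N}{(2mD/\kappa)|F|}\ge\frac{11\ell}{4.2}\ge2.5\,\ell.$$
Let $\Psi(s,t)=Z(s)p(t\mid s)$. We apply Lemma 2.4 to each state. Outside an event of probability $4me^{-2.5\ell}\le\delta/2$, for all $B,C$:

4. $\Psi(B,C)$ is $(3\theta,0)$-close to $\Phi(B,C)$.

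Next we apply Lemma 2.2 to $\xi_n=1_{B\times C}(\mathbf z_{n-1},\mathbf z_n)$, with $\lambda=\theta$ and $u=2m\ell$. Outside an event of probability $2\cdot4^me^{-2m\ell}\le\delta/2$, for all $B,C$:

5. $Z(B,C)$ is $(\theta,2m\ell/\theta)$-close to $\Psi(B,C)$.

Combine the five comparisons by (6). The product there is at most $e^{15\theta}=e^{3\eta/4}\le1+\eta\le3/2$. The additive error is at most
$$\tfrac32\big(2a+2M+2m\ell/\theta\big)\le15aD+13200\,mD\ell/\eta^2+60\,m\ell/\eta\le W.$$
This proves **G1**.

For **G2**, fix $s$ with $X(s)>0$. Since $A(s)=X(s)$, we have $F(s)\ge(1-4\theta)X(s)$ and $|F(s)-X(s)|\le4\theta X(s)+M$. The computation (7), applied to row $s$, shows that $X(s)p(C\mid s)$ is $(5\theta,M)$-close to $F(\{s\},C)$. Together with comparisons 1 and 2, this gives
$$|X(s)p(C\mid s)-X(\{s\},C)|\le\eta X(\{s\},C)+W.$$
Dividing by $X(s)$ completes the proof of Theorem 3.3. ∎

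**Proof of Corollary 3.4.** By Theorem 3.7 we may take $a=160m\ell/\eta\le80m\ell/\eta^2$ in Theorem 3.3. ∎

**Proof of Corollary 3.5.** Let $\theta=\eta/40$, so that $\varepsilon=\theta/(2m)$. For an $(N,\gamma,\varepsilon)$-typical sequence, $|X-A|\le\varepsilon X+N^\gamma$ entrywise. Hence $|X-A|\le(\theta/m)A+2N^\gamma$, and the sequence is $(\theta,2m^2N^\gamma)$-typical.

Apply Theorem 3.3 with $\eta/2$ and $\delta=\exp(-N^\gamma)$. Then $W=O(N^\gamma)$, and (i) follows because $\gamma<1-\rho$. By **G2**, a state at which the transitions differ by more than $\eta$ has $X(s)<2W/\eta$. By **G1**, the expected number of visits to such states is at most $4mW/\eta+W+N\delta=O(N^\gamma)$. This gives (ii). ∎

### 3.4 Optimality

#### 3.4.1 Homogeneous chains

**Theorem 3.10** *There is a universal constant $c>0$ with the following property. Let $m\ge6$, $D\ge3$ and $\eta,\delta\in(0,c]$. There are polyhedra $V$ of diameter at most $D$, a horizon $N$ and a $V$-process such that, with probability at least $3/4$, the realized sequence admits no $p\in V$ and initial state that meet either of the following requirements.*

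*(a) With probability at least $1-\delta$, one has $|Z(s)-X(s)|\le\eta X(s)+c\,mD\ell/\eta^2$ for all $s$.*

*(b) Let $n_0=c\,mD\ell/\eta^3$. Every $s$ with $X(s)\ge n_0$ satisfies $\|p(\cdot\mid s)-q^\sigma(\cdot\mid s)\|_\infty\le\eta$, and with probability at least $1-\delta$ all such $s$ satisfy $|Z(s)-X(s)|\le\eta X(s)$.*

**Proof.** In the example below, each entry into a leaf costs about $D$ stages. A homogeneous chain must enter the leaves many times in order to control the time it spends in each of them.

**Step 1: The example.** Let $L=(D-1)/2\ge1$. There are two states $o,d$, and $m-2$ further states called *leaves*. For each leaf $i$, let $V_i=\operatorname{conv}\{1_i,1_o\}$. Let
$$V_o=\operatorname{conv}\{1_o,1_d\},\qquad V_d=\{(1-1/L)1_o+\mu/L:\ \mu\text{ a distribution over the leaves}\}.$$
Alternating between $o$ and $d$ leads from $o$ to any prescribed leaf in expected time $2L$. The diameter is thus at most $2L+1=D$.

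Let $n$ be an integer, sufficiently large in terms of all the other parameters, and let $N=\lceil n_0\rceil+(m-2)n+\lceil8mL\rceil$. The process first makes $\lceil n_0\rceil$ transitions from $o$ to $o$. It then travels to each leaf in turn and spends $n$ stages there, except that it never leaves the last leaf.

The expected number of visits to $d$ is $(m-2)L$. With probability at least $3/4$, therefore,
$$X(d)=X(o,d)\le4mL,\qquad X(o)=\lceil n_0\rceil+X(d),\qquad n\le X(i)\le n+8mL+1$$
for every leaf $i$. Fix such a sequence, and suppose that some $p\in V$ and initial state meet (a) or (b).

**Step 2: The chain enters the leaves rarely.** Let $\Lambda$ be the number of sojourns in leaves that begin before stage $N$. Apply Lemma 2.2 twice, with $\lambda=1$ and $u=\ell$. Outside an event of probability $4\delta/m\le\delta$,
$$\Lambda\le1+2Z(d)/L+\ell,\qquad Z(d)\le1+2p(d\mid o)Z(o)+\ell.$$
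On the event described in (a), we have $Z(d)\le8mL+c\,mD\ell/\eta^2$. On the event described in (b), we have $Z(o)\le2X(o)$ and $p(d\mid o)X(o)\le8mL+\eta\lceil n_0\rceil$. Recall that $D\le3L$ and $1\le c/\eta^2$. In both cases, $\Lambda\le Kc\,m\ell/\eta^2$ for a universal constant $K$.

Put $k=4\lfloor(m-2)/4\rfloor\ge m/3$ and $r=\lfloor\ell/(288\eta^2)\rfloor$. If $c$ is small and $n$ is large, it follows that the event
$$\mathcal G=\{\Lambda\le kr,\ \text{and }|Z(i)-n|\le2\eta n\text{ for every leaf }i\}$$
has probability at least $1-2\delta$. In particular $p(d\mid o)>0$, since otherwise at most one leaf is visited. We shall show that $\mathbf P(\mathcal G)<1-2\delta$.

**Step 3: A tail estimate.** Let $U_j$ be a sum of $j$ independent exponential variables of mean 1. By the central limit theorem, $\mathbf P(U_j>j)$ and $\mathbf P(U_j<j)$ are bounded below by a universal constant $c_1\in(0,1)$.

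Change the mean of each summand to $\beta=1\pm3\eta$. The likelihood ratio has second moment $(\beta(2-\beta))^{-j}=(1-9\eta^2)^{-j}$. By the Cauchy–Schwarz inequality, for $1\le j\le4r$, both $\mathbf P(U_j>(1+3\eta)j)$ and $\mathbf P(U_j<(1-3\eta)j)$ are at least
$$c_1^2(1-9\eta^2)^j\ge c_1^2e^{-72\eta^2r}\ge c_1^2(\delta/m)^{1/4}=:\omega.\tag{8}$$

**Step 4: Two leaves out of balance.** Write $p(i\mid i)=e^{-1/\tau_i}$, with $\tau_i\in[0,\infty]$. Every sojourn in a leaf ends with a move to $o$. We may thus draw in advance the infinite sequence $i_1,i_2,\dots$ of leaves to be entered, and give the $j$th sojourn the duration $1+\lfloor\tau_{i_j}E_j\rfloor$. The $E_j$ are independent exponential variables of mean 1, independent of this sequence. If a duration is infinite, the later sojourns are never used. We condition on $(i_j)$.

Select $k$ of the leaves. Let $j_i(J)$ be the number of occurrences of $i$ among $i_1,\dots,i_J$. Call a selected leaf *large at $J$* if $j_i(J)\ge1$ and $j_i(J)\tau_i\ge n$. The number of large leaves starts from 0 and increases by at most one at a time. Let $J_0$ be the first $J\le kr$ at which it equals $k/2$, or $J_0=kr$ if there is no such $J$.

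Let $H_i$ be the total duration of the sojourns at $i$ among the first $J_0$ sojourns. The $H_i$ are independent. If $j=j_i(J_0)\ge1$, then $H_i$ lies between $\tau_iU$ and $\tau_iU+j$, where $U$ has the law of $U_j$. If $j=0$, then $H_i=0$. Take $n\ge4r/\eta$. By (8), whenever $j_i(J_0)\le4r$,

- $\mathbf P(H_i>(1+2\eta)n)\ge\omega$ if $i$ is large at $J_0$;
- $\mathbf P(H_i<(1-2\eta)n)\ge\omega$ otherwise.

Let $\mathcal U^+$ be the event that some large leaf has $H_i>(1+2\eta)n$. Let $\mathcal U^-$ be the event that some selected leaf that is not large has $H_i<(1-2\eta)n$. These events are independent. Since $J_0\le kr$, at most $k/4$ leaves have $j_i(J_0)>4r$. Hence
$$\mathbf P(\mathcal U^-)\ge1-(1-\omega)^{k/4}\ge\tfrac12\min(1,\omega k/4)\ge c_1^2\delta^{1/4}/24.$$
The same bound holds for $\mathcal U^+$ when $k/2$ leaves are large.

If $\Lambda\le J_0$, then $Z(i)\le H_i$ for all $i$, so $\mathcal U^-$ excludes $\mathcal G$. If $\Lambda>J_0$, then $Z(i)\ge H_i$ for all $i$, so $\mathcal U^+$ excludes $\mathcal G$. Thus $\mathcal U^-\cap\mathcal U^+$ always excludes $\mathcal G$. When fewer than $k/2$ leaves are large, $J_0=kr$ and $\mathcal U^-$ alone excludes it.

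In all cases, $1-\mathbf P(\mathcal G)\ge c_1^4\delta^{1/2}/576$. This exceeds $2\delta$ when $c$ is small, a contradiction. ∎

#### 3.4.2 Arbitrary processes

**Theorem 3.11** *Let $m\ge201$ be odd and let $D\ge4$. There are polyhedra $V$ of diameter at most $D$, a horizon $N$ and a $V$-process such that, with probability at least $3/4$, the realized sequence has the following property. Under every $V$-process,*
$$\mathbf P\big(|Z(s)-X(s)|\le X(s)/10+mD/100\text{ for all }s\big)\le1/4.$$

**Proof.** Let $k=(m-1)/2\ge100$ and $L=(D-2)/2\ge1$. The states are $o$ and the leaves $i^+,i^-$, for $1\le i\le k$. At a leaf $x$, let $V_x=\operatorname{conv}\{1_x,1_o\}$. Let $V_o$ be the convex hull of the distributions
$$y_i=(1-1/L)1_o+(1_{i^+}+1_{i^-})/(2L).$$
From $o$, a prescribed leaf can be reached in expected time $2L+1$. The diameter is thus at most $D$.

Take an integer $n>mD$, and $N=kn+\lceil1.2kL\rceil$. The process starts from $o$. For $i=1,\dots,k$, it uses $y_i$ until it reaches a leaf, spends $n$ stages there, and returns to $o$, except that it never leaves the last leaf. By Chebyshev's inequality, its total time at $o$ is at most $1.2kL$ with probability at least $1-25/k\ge3/4$. On this event exactly one leaf in each pair is visited, and it is visited at least $n$ times. Call these $k$ leaves *marked*.

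On the event in the statement, an approximating process visits all marked leaves. Since $mD\le12kL$, it also has $Z(o)\le1.32kL+mD/100\le1.5kL$. It therefore moves from $o$ to a marked leaf at least $k-1$ times within its first $\lfloor1.5kL\rfloor$ visits to $o$.

Every element of $V_o$ gives the set of marked leaves probability exactly $1/(2L)$. So the number of such moves is dominated by a binomial variable whose mean and variance are at most $0.75k$. By Chebyshev's inequality, the event has probability at most $0.75k/(0.25k-1)^2\le1/4$. ∎

The exact order of the best additive error for arbitrary $V$-processes is not determined here. In the range of Theorem 3.11, with $\eta\le1/10$, it lies between $mD/100$ and the bound of Corollary 3.4.
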